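# A wiring limit on natural-gradient learning for spiking neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

For a spiking neuron with independent afferents, the natural gradient can be assembled from one homosynaptic and two heterosynaptic terms. We determine how far this economy extends to correlated afferents. We consider $n$ Gaussian inputs that are random mixtures of $n/\alpha$ independent sources, $0<\alpha<1$, and smooth, stable plasticity rules driven by the neuron's own output error at learning rate $1/t$. If such a rule has $o(n^2/\log n)$ internal wires, its asymptotic error exceeds that of exact natural-gradient learning by a factor of at least $1/(1-\alpha)$ as $n\to\infty$. This holds for any number of hidden synaptic variables, even if the rule is tuned to the true covariance. The factor is exact: adding one slow trace per synapse to the three-term rule attains it. If $\kappa$ bounds the ratio of the mean to the smallest covariance eigenvalue, the best worst-case factor in this class is $(\frac12+o(1))\sqrt\kappa$ for large $\kappa$, whereas the rule without the trace can lose $\kappa/4$. For centered inputs and small weights, the factor $1/(1-\alpha)$ also bounds from below the cumulative error of arbitrary learners that see only $o(n)$ summed gradient signals.

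## 1 Introduction

A normative account of synaptic plasticity has to meet two demands. The rule should extract as much as possible from each teaching signal, and it should run on the hardware of a cell. The first demand favors the natural gradient, which attains the Cramér–Rao bound (Amari, 1998). The second speaks against it, since the inverse Fisher matrix couples every pair of synapses.

Kreutzer et al. (2022) reconciled the two for a Poisson neuron with independent afferents. Under a Gaussian approximation, its inverse Fisher matrix is diagonal up to a correction of rank two, so two signals shared by all synapses replace $n^2$ couplings. Correlated inputs destroy this structure. One might hope to recover the efficiency with more shared signals, with exchange between dendritic neighbors, or with complex synapses that hold many hidden variables (Benna and Fusi, 2016). How much can these additions achieve?

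Known limits apply to particular forms of algorithm. Trade-offs between speed and noise have been studied for momentum methods with scalar coefficients (Van Scoy and Lessard, 2021; Mohammadi et al., 2022), and Vary et al. (2026) bound the loss from a fixed, ill-chosen preconditioner. Closest to our question, Wan and Fang (2026) treat momentum with a scalar-plus-low-rank preconditioner and determine, up to logarithms, the rank needed for optimal rates on power-law spectra. Without noise, gradient query complexity is known to scale with the square root of the condition number (Simchowitz, 2018; Braverman et al., 2020), and momentum is optimal on average for Marchenko–Pastur spectra (Pedregosa and Scieur, 2020).

Here we leave both the circuit and its memory arbitrary, and restrict the number of wires. For smooth, stable, error-driven rules with learning rate $1/t$, we find the exact optimal efficiency on a standard ensemble of correlated Gaussian inputs. On this ensemble, nothing is gained by adding to the two existing heterosynaptic terms until the wiring is nearly quadratic. One hidden variable per synapse reduces the loss from order $\kappa$ to order $\sqrt\kappa$, and further variables add nothing. An independent argument gives the same lower bound for learners with arbitrary schedules and few read-outs, in the regime of small weights.

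## 2 Results

### 2.1 Efficiency and wiring of a plasticity rule

We use the neuron of Kreutzer et al. (2022) in discrete time and take their Gaussian approximation as the model. The unweighted synaptic potentials $x_t\sim\mathcal N(\mu,\Sigma)$ are independent across time bins. The voltage is $V=w^Tx$, and the expected spike count per bin is

$$\phi(V)=\frac{\phi_{\max}}{1+e^{-\beta(V-\theta)}}.$$

A teacher with weights $w^*\ne0$ emits Poisson counts $y_t$ with mean $\phi(w^{*T}x_t)$. The cost $C(w)$ is the Kullback–Leibler divergence per bin between teacher and student. The error-correcting signal

$$g_t=e_tx_t,\qquad e_t=[y_t-\phi(V_t)]\frac{\phi'(V_t)}{\phi(V_t)},$$

has mean $-\nabla C(w_t)$. At $w^*$, its covariance and the Hessian of $C$ both equal the Fisher matrix $G=\mathbb E[h(V)xx^T]$, where $h=\phi'^2/\phi$.

A plasticity rule has a state $z$ of any finite dimension and evolves as

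$$z_{t+1}=z_t+\frac1t\,[F(z_t)+B(z_t)g_t],\qquad w_t=W(z_t),\tag{1}$$

with smooth $F,B,W$. This allows any parametrization of the weights. We call the rule *regular* if two conditions hold.

- It can store every nearby teacher: there is a smooth map $z^*(w)$, defined near $w^*$, with $F(z^*(w))=0$ and $W(z^*(w))=w$.
- All eigenvalues of its Jacobian $D=F'-BGW'$ have real part below $-\frac12$. This is the usual condition for the cost to decay as $1/t$.

Here and below, $F',B,W'$ are evaluated at $z^*=z^*(w^*)$. We define the *loss factor*

$$J=\frac1n\operatorname{tr}(GW'PW'^T),\qquad (D+\tfrac12)P+P(D+\tfrac12)^T+BGB^T=0.\tag{2}$$

Its meaning comes from the central limit theorem for stochastic approximation (Chen, 2002, Ch. 3). If $z_t\to z^*$ almost surely, then $\sqrt t(z_t-z^*)$ tends in law to $\mathcal N(0,P)$, so $tC(w_t)$ has a limit law with mean $nJ/2$. The exact natural gradient has $J=1$. A rule with loss factor $J$ thus needs $J$ times as much data for the same small error.

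In logarithmic time, the linear response of the weights to $g$ is the transfer matrix

$$K(p)=W'\,(p-\tfrac12-F')^{-1}B.$$

We say that the rule has *$d$ wires* if $K$ is realized by a directed graph with at most $d$ edges. Nodes add their inputs, and each edge carries an arbitrary scalar rational filter. Formally, $K(p)$ is an $n\times n$ submatrix of $(I-L(p))^{-1}$, where the rational matrix $L$ has at most $d$ nonzero entries.

Feedback is allowed, and neither the order of the filters nor the computation of their coefficients is counted. Synapses that each receive and emit $k$ signals need $O(nk^2)$ wires, however complex they are inside. Each signal shared by the whole cell needs $O(n)$ wires. The rule of Kreutzer et al. has $5n$ wires, and their approximated rule is also covered (Sec. 4.2).

### 2.2 Sparse wiring cannot reproduce the natural gradient

Let the afferents mix $m$ independent sources:

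$$x_t=\mu+A^Ts_t,\qquad s_t\sim\mathcal N(0,I_m),\qquad n/m\to\alpha\in(0,1).\tag{3}$$

The $m\times n$ matrix $A$ has independent $\mathcal N(0,1/m)$ entries and stays fixed during learning. Pairwise correlations are only $O(\sqrt{\log n/n})$. Nevertheless, the spectrum of $\Sigma=A^TA$ fills the interval $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.

**Theorem 1.** *Fix $d_n=o(n^2/\log n)$. For the ensemble (3), the following holds almost surely. For all means $\mu$, all teachers with $|w^*|$ bounded in $n$, and all regular rules with $d_n$ wires,*

$$\liminf_{n\to\infty}J\ \ge\ \frac1{1-\alpha}.$$

*The wiring and all coefficients may be chosen with knowledge of $A$, $\mu$ and $w^*$.*

Since $n^2$ wires give $J=1$, the condition on $d_n$ is optimal up to the logarithm.

The proof has two parts. At each frequency, a sparse circuit has too few parameters to align with the eigenvectors of $\Sigma$, so on average it treats all of them like a single scalar gain (Sec. 4.3). Causality then prevents a scalar filter from correcting the weak input directions quickly without amplifying noise in the strong ones (Sec. 4.4).

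### 2.3 One synaptic trace attains the limit

Let $\bar h=\mathbb E\,h(V)$, and let the subscript $h$ denote moments reweighted by $h(V)/\bar h$. At $w=w^*$ the Fisher matrix is (Sec. 4.1)

$$G=\bar h\left[(\Sigma^{-1}+\rho\,ww^T)^{-1}+\mu_h\mu_h^T\right],\qquad \mu_h=\mathbb E_hx,\qquad \rho=\frac1{\operatorname{Var}_hV}-\frac1{\operatorname{Var}V}.\tag{4}$$

Let $\hat G$ be the same expression with $\Sigma^{-1}$ replaced by $I$. The quantities $\bar h$, $\rho$ and $\mu_{h,i}$ are averages that involve only the voltage and the input at synapse $i$. The matrix $\hat G^{-1}$ is scalar up to rank two. For $\Sigma=I$, the signal $\tilde g_t=\hat G^{-1}g_t$ is the three-term natural gradient of Kreutzer et al.

We add one trace $v_i$ to each synapse:

$$w_{t+1}=w_t+\frac1t\,(b\,\tilde g_t+b'v_t),\qquad v_{t+1}=v_t+\frac1t\,\big(\tilde g_t-(1+\gamma)v_t\big).\tag{5}$$

This is a form of momentum (Polyak, 1964), and it still has $5n$ wires. Evaluating $\hat G$ at the current weights instead of $w^*$ changes neither the linearization nor $J$.

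**Theorem 2.**

*(a) In the setting of Theorem 1, take $\gamma=0$, $b=(1-\alpha)^{-1}$ and $b'=\alpha(1-\alpha)^{-2}$. Almost surely, rule (5) is regular for large $n$, and $J\to1/(1-\alpha)$.*

*(b) For each $\kappa\ge1$ there are $\gamma,b,b'>0$ with the following property. For all $n,\mu,w^*$ and every covariance with $\operatorname{tr}\Sigma\le n$ and $\Sigma\succeq I/\kappa$, rule (5) is regular and*

$$J\le\tfrac12\left(1+\tfrac1n\right)\sqrt\kappa+\tfrac12\kappa^{1/4}+\tfrac14.$$

*(c) In the setting of Theorem 1, every regular rule $w_{t+1}=w_t+\eta\,\tilde g_t/t$ without a trace has $\liminf J\ge\frac14(1-\sqrt\alpha)^{-2}$, however $\eta$ is tuned.*

*In (a) and (b), with $\hat G$ held fixed, $w_t\to w^*$ almost surely from every initial state.*

For example, at $\alpha=0.81$ the three-term rule loses a factor of at least $25$. The trace lowers this to $100/19\approx5.26$, and no regular rule with $o(n^2/\log n)$ wires does better.

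The ensemble (3) is also the hardest one, to leading order in $\kappa$.

**Corollary.** *Let $\kappa>1$ and $5n\le d_n=o(n^2/\log n)$. Let $J_n^*(\kappa)$ be the supremum, over the Gaussian inputs and teachers of Theorem 2(b), of the infimum of $J$ over regular rules with $d_n$ wires. Then*

$$\frac{\kappa}{2\sqrt\kappa-1}\le\liminf_{n\to\infty}J_n^*(\kappa)\le\limsup_{n\to\infty}J_n^*(\kappa)\le\frac{\sqrt\kappa}2+\frac{\kappa^{1/4}}2+\frac14.$$

### 2.4 The same limit holds for arbitrary learners with few read-outs

Theorem 1 concerns rules that settle at a fixed point with learning rate $1/t$. We now drop these assumptions and the bound on wiring, and instead limit how often the plasticity signal is read.

Divide $t_{\max}$ bins into $N$ consecutive windows, fixed in advance. The weights are constant in each window. They are an arbitrary, possibly randomized function of the sums of $g_t$ over the earlier windows. The learner has no other access to $A$ or $w^*$.

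**Theorem 3.** *In the ensemble (3), let $\mu=0$, and let $w^*$ be uniform on the sphere of radius $R_0$, independently of $A$. Suppose that $N=o(n)$, that the weights have norm at most $R_1$, and that $R_0\le R_1\to0$. If $\ell=\log(t_{\max}R_0^2/n)\to\infty$, then*

$$\mathbb E\sum_{t\le t_{\max}}C(w_t)\ \ge\ \frac{1-o(1)}{1-\alpha}\cdot\frac{n\ell}2.$$

For comparison, the natural-gradient cost $n/(2t)$, summed from $t=n/R_0^2$ to $t_{\max}$, is asymptotically $n\ell/2$.

The proof gives the constant a geometric meaning. Gradient signals preferentially reveal directions of high input variance. Whatever the learner does, the still unexplored part of $w^*$ moves into a direction whose variance is at most about $1-\alpha$. Errors are less informative about that direction by the same factor.

## 3 Discussion

For the correlated inputs considered here, the three-term rule of Kreutzer et al. can be improved by one ingredient, after which it is optimal in a large class. That ingredient is temporal. In Theorem 2(a), the trace is the running mean of past plasticity signals. A fraction $1-\alpha$ of each induced weight change is expressed at once, and the remaining fraction $\alpha$ over a time comparable to the duration of learning so far. The model therefore predicts that more redundant inputs call for more delayed expression of plasticity.

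The lower bounds require the error to be computed from the same voltage whose performance is scored. This assumption cannot be dropped. Auxiliary weights can be trained with their own voltage, and their running average used as the output weights. Iterate averaging then gives $J=1$ without a Fisher matrix (Polyak and Juditsky, 1992). A second voltage, as in compartmental models (Urbanczik and Senn, 2014), can thus achieve what sparse heterosynaptic wiring cannot.

All results assume Gaussian inputs, independent bins and a realizable teacher. Theorem 1 takes $t\to\infty$ before $n\to\infty$, and it excludes clocked circuits that send many signals along one wire in turn. Theorem 3 is a lower bound only; we have not analyzed a windowed version of (5) in its joint limit. The logarithm in the wire count and the $\kappa^{1/4}$ gap in the Corollary remain open.

## References

- Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Comput.* 10.
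- Anderson, G., Guionnet, A., Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Bai, Z., Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Benna, M., Fusi, S. (2016). Computational principles of synaptic memory consolidation. *Nat. Neurosci.* 19.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325.
- Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*; arXiv:1911.02212.
- Chen, H.-F. (2002). *Stochastic Approximation and Its Applications*. Kluwer.
- Freudenberg, J., Looze, D. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Autom. Control* 30.
- Guionnet, A., Krishnapur, M., Zeitouni, O. (2011). The single ring theorem. *Ann. Math.* 174.
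- Kreutzer, E., Senn, W., Petrovici, M. A. (2022). Natural-gradient learning for spiking neurons. *eLife* 11:e66526; arXiv:2011.11710.
- Mohammadi, H., Razaviyayn, M., Jovanović, M. (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
- Pedregosa, F., Scieur, D. (2020). Average-case acceleration through spectral density estimation. *ICML*.
- Pollack, R., Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Polyak, B., Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
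- Simchowitz, M. (2018). On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.
- Urbanczik, R., Senn, W. (2014). Learning by the dendritic prediction of somatic spiking. *Neuron* 81.
- Valiant, L. (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.
- Van Scoy, B., Lessard, L. (2021). The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
- Vary, S., Farghly, T., Kuzborskij, I., Rebeschini, P. (2026). On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.
- Wan, H., Fang, C. (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

## 4 Methods

We write $\tau=\operatorname{tr}/n$, $\|M\|_2^2=\tau(M^*M)$, $\|M\|_1=\tau\big((M^*M)^{1/2}\big)$ and $a=\sqrt\alpha$.

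In the ensemble (3), $\Sigma=U\Lambda U^T$ with $U$ Haar-distributed on $SO(n)$ and independent of the diagonal matrix $\Lambda$. Almost surely, the extreme eigenvalues tend to $(1\pm a)^2$ and the eigenvalue distribution tends to the Marchenko–Pastur law $\nu$ (Bai and Silverstein, 2010). The orthonormal polynomials of $\nu$ satisfy $\pi_0=1$ and

$$\lambda\pi_0=\pi_0+a\pi_1,\qquad \lambda\pi_j=a\pi_{j-1}+(1+\alpha)\pi_j+a\pi_{j+1}\quad(j\ge1).\tag{6}$$

### 4.1 The Fisher information matrix

Reweighting by $h(V)$ changes the law of $V$ and leaves the part of $x$ that is independent of $V$ untouched. The reweighted covariance is therefore

$$\Sigma_h=\Sigma-\frac{\operatorname{Var}V-\operatorname{Var}_hV}{(\operatorname{Var}V)^2}\,\Sigma ww^T\Sigma .$$

The Sherman–Morrison formula gives $\Sigma_h^{-1}=\Sigma^{-1}+\rho ww^T$. Since $G=\bar h(\Sigma_h+\mu_h\mu_h^T)$, this proves (4).

For the sigmoid, $0\le-(\log h)''\le3\beta^2/4$. A density $e^{-\psi}$ on the line with $\inf\psi''>0$ has variance between $1/\sup\psi''$ and $1/\inf\psi''$, by the Cramér–Rao and Brascamp–Lieb inequalities. Hence $0\le\rho\le3\beta^2/4$.

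In the setting of Theorem 1, it follows that $\bar hG^{-1}$ is bounded in operator norm. Moreover, $G/\bar h-\Sigma$ and $\bar hG^{-1}-\Sigma^{-1}$ have rank at most two.

### 4.2 Linear response of a regular rule

Define the closed-loop response

$$Q(p)=W'(p-\tfrac12-D)^{-1}B=K(I+GK)^{-1}.$$

It is analytic on $\operatorname{Re}p\ge0$ and vanishes at infinity. The second expression is valid outside finitely many points. Solving (2) as an integral and applying Parseval's identity gives

$$J=\frac1{2\pi}\int_{\mathbb R}\|G^{1/2}Q(i\omega)G^{1/2}\|_2^2\,d\omega.\tag{7}$$

Differentiating the storage condition gives $F'\,\partial z^*=0$ and $W'\,\partial z^*=I$. Hence $D\,\partial z^*=-BG$, and

$$Q(\tfrac12)=G^{-1}.\tag{8}$$

We use the Hardy space $H^2$ of the right half-plane, with $\|f\|^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega$. Its elements satisfy $|f(p)|^2\le\|f\|^2/(2\operatorname{Re}p)$, and $p|f(p)|^2\to0$ as $p\to+\infty$.

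Theorem 1 extends to rules that receive further error-gated signals $e_tu(x_t)$, such as the bare error in the approximated rule of Kreutzer et al. Write $u(x)=k^Tx+u^\perp(x)$ with $\mathbb E[h\,u^\perp x]=0$. At $w^*$, the signal $e_tu^\perp$ has zero mean and zero linear response, and it is uncorrelated with $g_t$. Deleting it preserves $D$ and cannot increase $P$. What remains is $k^Tg_t$, which costs $n$ wires.

### 4.3 Sparse circuits act as scalars

Let $n\le d_n=o(n^2/\log n)$. Let $\mathcal Z_n$ be the set of matrices $(K+\epsilon I)^{-1}+Y$, where:

- $K$ is an $n\times n$ submatrix of $(I-L)^{-1}$ for a complex matrix $L$ with at most $d_n$ nonzero entries;
- $\epsilon$ is real, and $Y$ is real of rank at most two.

Inside traces, a polynomial $f$ stands for $f(\Sigma)$.

**Lemma 1.** *Almost surely the following holds. Let $Z_n\in\mathcal Z_n$, along any subsequence, be such that $Q=(Z_n+\Sigma)^{-1}$ exists and $\|Q\|_2$ is bounded. Then for all polynomials $f,k$,*

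$$\tau(fQ)\,\tau(k-k\Sigma Q)-\tau(f-f\Sigma Q)\,\tau(kQ)\to0.\tag{9}$$

The proof uses Hermitization and Haar invariance, as in Guionnet et al. (2011). It combines them with parameter counting for linear circuits, in the spirit of Valiant (1977).

*Proof.* Condition on $\Lambda$, with $\|\Lambda\|\le5$. Fix $f,k$ and $\eta\in(0,1)$. For $X=Z+\Sigma$ set

$$H=\begin{pmatrix}-i\eta&X\\X^*&-i\eta\end{pmatrix}^{-1},\qquad \sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Gamma=\sigma\otimes\Sigma .$$

Then $\|H\|\le1/\eta$ for every $Z$. Let $\langle f\rangle$ be the $2\times2$ matrix with entries $\tau(fH_{rs})$, where the $H_{rs}$ are the $n\times n$ blocks of $H$. Put

$$\Phi(Z,U)=\langle f\rangle\big(\tau(k)-\sigma\langle\lambda k\rangle\big)-\big(\tau(f)-\langle\lambda f\rangle\sigma\big)\langle k\rangle .$$

In the first three steps, constants may depend on $f,k,\eta$ but not on $Z$ or $\Lambda$.

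*Mean.* Work in the eigenbasis of $\Sigma$, where $Z$ becomes $U^TZU$. Replace $U$ by $Ue^{s\Omega}$ with $\Omega$ real and antisymmetric, acting on both blocks. The derivative of $H$ at $s=0$ is

$$H\Omega(I-\Gamma H)-(I-H\Gamma)\Omega H.$$

By Haar invariance it has mean zero.

Regard each $2n\times2n$ matrix $M$ as an $n\times n$ array of $2\times2$ entries $M^{ij}$. If $\Omega$ has entries $1$ at $(i,j)$ and $-1$ at $(j,i)$, then

$$(M\Omega M')^{ij}=M^{ii}M'^{jj}-M^{ij}M'^{ij}.$$

The right side vanishes for $i=j$. Multiply by $f(\lambda_i)k(\lambda_j)/n^2$ and sum over all $i,j$. The first terms produce $\Phi$. The second terms are $O(1/n)$ by Cauchy–Schwarz, since each matrix has Frobenius norm $O(\sqrt n)$. Thus $\mathbb E\Phi=O(1/n)$.

*Concentration.* By the resolvent identity, $U\mapsto\Phi$ is $O(n^{-1/2})$-Lipschitz in the Frobenius norm. A real $l$-Lipschitz function on $SO(n)$ deviates from its mean by more than $\delta$ with probability at most $2\exp(-\mathrm{const}\cdot n\delta^2/l^2)$ (Anderson et al., 2010, Sec. 4.4). So for fixed $Z$ and $\delta>0$, and large $n$,

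$$\Pr(\|\Phi\|>\delta)\le\exp(-\mathrm{const}\cdot\delta^2n^2).$$

*Uniformity.* Let $H_0$ be $H$ with $\Sigma$ set to zero. For two matrices $Z,Z'$,

$$H-H'=(I-H\Gamma)(H_0-H_0')(I-\Gamma H').$$

Suppose that the entries of $H_0$ and $H_0'$ lie in the same cells of a grid of mesh $n^{-2}$. Then $\Phi(Z,U)-\Phi(Z',U)=O(1/n)$ for all $U$. It remains to count the combinations of cells.

After removing unused nodes, a graph has at most $2d_n+2n$ nodes. There are therefore $\exp O(d_n\log n)$ choices of graph, inputs and outputs. Fix one. By Cramer's rule, the real and imaginary parts of the entries of $H_0$ are rational functions of $O(d_n)$ real parameters, of degree $n^{O(1)}$. Their denominators can be taken positive. The entries are bounded by $1/\eta$, so their cells are determined by the signs of $n^{O(1)}$ polynomials.

A family of $s\ge r$ real polynomials of degree at most $\Delta$ in $r$ variables has at most $(\mathrm{const}\cdot\Delta s/r)^r$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). In total, only $\exp O(d_n\log n)=e^{o(n^2)}$ combinations of cells occur. A union bound and the Borel–Cantelli lemma give

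$$\sup_{Z\in\mathcal Z_n}\|\Phi(Z,U)\|\to0$$

almost surely, simultaneously for all monomials $f,k$ and all rational $\eta$.

*Removing $\eta$.* We have $H_{21}=X^*(XX^*+\eta^2)^{-1}$, $H_{11}=i\eta(XX^*+\eta^2)^{-1}$ and $H_{22}=i\eta(X^*X+\eta^2)^{-1}$. The singular value decomposition of $X$ shows that $\|H_{21}-Q\|_1$, $\|H_{11}\|_1$ and $\|H_{22}\|_1$ are each at most $\eta\|Q\|_2^2$. So the $(2,1)$ entry of $\Phi$ differs from the left side of (9) by $O(\eta)$, with a constant independent of $\eta$ and $n$. Let $n\to\infty$, then $\eta\to0$, and extend to polynomials by bilinearity. ∎

### 4.4 Derivation of the lower bound

**Lemma 2.** *Let $T=\sum_jc_j\pi_j\in L^2(\nu)$ and $c=c_0$. If $T$ and $\lambda(1-T)$ are linearly dependent, then*

$$a|c|<1,\qquad c_j=(c-1)(-ac)^j\quad(j\ge1).\tag{10}$$

*If $\lambda(1-T)=\xi T$, then $\xi c=(1-c)(1-\alpha c)$. Finally, (10) implies*

$$\sum_j|c_j|^2=2\operatorname{Re}c-1+\frac{(1-\alpha)|S|^2}{1-\alpha|S|^2}\ \ge\ 2\operatorname{Re}c+\frac{\log|S|^2}{1-\alpha},\qquad S=\frac{1-c}{1-\alpha c}.\tag{11}$$

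*Proof.* The first two claims are immediate for $T=0$ and $T=1$. Otherwise $\lambda(1-T)=\xi T$ for some $\xi$. By (6), the coefficients $\tilde c_j$ of $T-1$ satisfy

$$a\tilde c_{j-1}+(1+\alpha+\xi)\tilde c_j+a\tilde c_{j+1}=0\qquad(j\ge1).$$

The characteristic roots have product one. A nonzero square-summable solution must therefore be $\tilde c_j=(c-1)(-\zeta)^j$, with $0<|\zeta|<1$ and $\xi=(1-a\zeta)(a-\zeta)/\zeta$. The equation for $\pi_0$ reads $(c-1)(1-a\zeta)+\xi c=0$. It gives $\zeta=ac$, which proves both claims.

Summing the geometric series yields

$$\sum_j|c_j|^2=2\operatorname{Re}c-1+\frac{|1-c|^2}{1-\alpha|c|^2}.$$

The equality in (11) follows from $|1-\alpha c|^2-\alpha|1-c|^2=(1-\alpha)(1-\alpha|c|^2)$. For the inequality, the function $u\mapsto(1-\alpha)e^u/(1-\alpha e^u)$ is convex where $\alpha e^u<1$. At $u=0$ it has value $1$ and slope $1/(1-\alpha)$. ∎

*Proof of Theorem 1.* Replace $G,K,Q$ by $G/\bar h,\ \bar hK,\ \bar hQ$. This preserves (7) and (8) and adds at most $n$ wires, so we may assume $\bar h=1$. Take a subsequence along which $J\to J_\infty<\infty$. If none exists, there is nothing to prove.

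*Passing to the limit.* For a polynomial $f$, Cauchy–Schwarz gives

$$|\tau(f\Sigma Q)|\le\|G^{-1/2}f\Sigma\,G^{-1/2}\|_2\ \|G^{1/2}QG^{1/2}\|_2.$$

By Sec. 4.1, $G^{-1}-\Sigma^{-1}$ has bounded rank and norm. The square of the first factor is therefore $\tau(|f|^2)+O(1/n)$, which tends to $\int|f|^2d\nu$. Hence for each fixed $r$, uniformly in $p$,

$$\sum_{j\le r}|\tau(\pi_j\Sigma Q(p))|^2\le(1+o(1))\,\|G^{1/2}Q(p)G^{1/2}\|_2^2.$$

By (7) and a diagonal argument, we may assume that each $\tau(\pi_j\Sigma Q)$ converges weakly in $H^2$, and so pointwise, to a function $c_j$. Write $c=c_0$. Lower semicontinuity of the norm and (8) give

$$\sum_j\|c_j\|^2\le J_\infty,\qquad c(\tfrac12)=\lim\tau(\Sigma G^{-1})=1.\tag{12}$$

For $\operatorname{Re}p>0$ put $T=\sum_jc_j(p)\pi_j\in L^2(\nu)$. Then $\tau(f\Sigma Q(p))\to\int fT\,d\nu$ for every polynomial $f$.

*Using the wiring.* Fix $p$ outside the countable set where, for some $n$, the graph representation or the identity $Q=K(I+GK)^{-1}$ is singular. The pointwise $H^2$ bound and the boundedness of $G^{-1}$ show that $\|Q(p)\|_2$ is bounded. For each $n$,

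$$Q(p)=\lim_{\epsilon\to0}\big[(K(p)+\epsilon I)^{-1}+(G-\Sigma)+\Sigma\big]^{-1}.$$

Lemma 1 therefore applies to $Q(p)$. With the test polynomials $\lambda f$ and $\lambda k$ it gives

$$\int fT\,d\nu\int k\lambda(1-T)\,d\nu=\int f\lambda(1-T)\,d\nu\int kT\,d\nu.$$

Polynomials are dense in $L^2(\nu)$, so $T$ and $\lambda(1-T)$ are linearly dependent, and (10) holds. The formula for $c_j$ extends by continuity to the open half-plane, and to almost every boundary point. At these points square-summability forces $a|c|<1$.

*Using causality.* The last step is a version of Bode's sensitivity integral (Freudenberg and Looze, 1985). Consider

$$E(p)=\frac{1-c}{1-\alpha c}\,e^{(1-\alpha)c}.$$

This function is analytic and bounded, since $|1-\alpha c|\ge1-a$. It vanishes at $p=\frac12$ and satisfies $E=1+O(|c|^2)$. By (11), $\log|E|\le\frac{1-\alpha}2\sum_j|c_j|^2$.

For real $p>\frac12$, the Poisson–Jensen inequality and (12) give

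$$\log|E(p)|+\log\frac{p+1/2}{p-1/2}\le\frac1\pi\int\frac{p\,\log|E(i\omega)|}{p^2+\omega^2}\,d\omega\le\frac{(1-\alpha)J_\infty}p.$$

Multiply by $p$ and let $p\to\infty$. The first term tends to $0$ because $p|c(p)|^2\to0$. The second tends to $1$. Hence $(1-\alpha)J_\infty\ge1$. ∎

### 4.5 Analysis of the trace rule

*Proof of Theorem 2.* Rule (5) stores the teacher $w$ in the state $(w,0)$. Its linearization decouples along the eigenvalues $\lambda$ of $G^{1/2}\hat G^{-1}G^{1/2}$. Put $b_0=b'+b(\frac12+\gamma)$ and $\gamma_0=\frac14+\frac\gamma2$. On the mode $\lambda$, the matrix $G^{1/2}QG^{1/2}$ acts as

$$T(\lambda,p)=\frac{\lambda(bp+b_0)}{p^2+(\gamma+\lambda b)p+\lambda b_0-\gamma_0}.$$

The denominator is the characteristic polynomial of $D+\frac12$ on that mode. So the rule is regular exactly when $\lambda b_0>\gamma_0$ for all modes. By (7), $J$ is then the mean over modes of

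$$j(\lambda)=\frac{\lambda^2b^2}{2(\gamma+\lambda b)}+\frac{\lambda^2b_0^2}{2(\gamma+\lambda b)(\lambda b_0-\gamma_0)}.\tag{13}$$

We need three facts about the modes.

1. If $l_-I\preceq\Sigma\preceq l_+I$ with $l_-\le1\le l_+$, then (4) and $\rho\ge0$ give $l_-\hat G\preceq G\preceq l_+\hat G$. So all modes lie in $[l_-,l_+]$.
2. Their sum is at most $\operatorname{tr}[(I+\rho ww^T)\Sigma_h]+1\le\operatorname{tr}\Sigma+2$, because $\Sigma_h\preceq\Sigma$ and $\rho\operatorname{Var}_hV\le1$.
3. On the orthogonal complement of $w,\Sigma w,\mu_h$, the quadratic forms $G/\bar h$ and $\hat G/\bar h$ equal $\Sigma$ and $I$. By interlacing, the distribution of the modes tends to $\nu$ in the ensemble (3).

*(a)* Regularity requires $\lambda>(1-\alpha)^2/(2+2\alpha)$. This threshold lies strictly below $(1-a)^2$. By facts 1 and 3, the rule is regular for large $n$ and $J\to\int j\,d\nu$.

To evaluate the integral, put

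$$p_0=\frac{1+\alpha}{2(1-\alpha)},\qquad c=\frac1{(1-\alpha)(p+p_0)}.$$

Then $1-c=(p-\frac12)/(p+p_0)$ and $1-\alpha c=(p+\frac12)/(p+p_0)$. Moreover, $\lambda(1-T)=\xi T$ with

$$\xi=(1-\alpha)\frac{p^2-1/4}{p+p_0}=\frac{(1-c)(1-\alpha c)}c.$$

As an equation for $c$, this has two roots with product $1/\alpha$. On the imaginary axis our root satisfies $a|c|\le2a/(1+\alpha)<1$, so it is the coefficient in Lemma 2. There $|S|=1$, and (11) gives

$$\int j\,d\nu=\frac1{2\pi}\int2\operatorname{Re}c(i\omega)\,d\omega=\frac1{1-\alpha}.$$

*(b)* Choose $\gamma=\frac12\kappa^{-1/4}$, $b=2\gamma^2\kappa$ and $b_0=\kappa(\frac12+\gamma)^2$. Then $b'>0$, because $\gamma\le\frac12$. By fact 1, $u=1/(\kappa\lambda)\in(0,1]$ for every mode. Therefore

$$\Big(1+\frac\gamma{\lambda b}\Big)\Big(1-\frac{\gamma_0}{\lambda b_0}\Big)=1+\frac{u(1-u)}{2\gamma(1+2\gamma)}\ge1.$$

So the rule is regular, and (13) gives

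$$j(\lambda)\le\frac{\lambda b}2+\frac{b_0}{2b}=\frac{\lambda\sqrt\kappa}4+\frac{(1+\kappa^{1/4})^2}4.$$

By fact 2 the mean of $\lambda$ is at most $1+2/n$, which proves the bound.

*(c)* Without the trace, $j(\lambda)=(\eta\lambda)^2/(2\eta\lambda-1)\ge\eta\lambda/2$. Regularity requires $\eta>1/(2\lambda_{\min})$. Hence $J$ is at least the mean of the modes divided by $4\lambda_{\min}$, and fact 3 gives the claim.

This argument uses only that $\hat G$ is positive definite and scalar up to bounded rank. It therefore also applies when the coefficients of $\hat G$ are computed as if the inputs were independent.

*Convergence.* Let $\mathcal L=C(w)+\frac{b'}2v^T\hat Gv$. For the sigmoid, $\nabla^2C$ and $\mathbb E|g|^2$ are bounded in $w$. The cross terms in the drift of $\mathcal L$ cancel, so

$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t+O(t^{-2})(1+\mathcal L_t)-\frac1t\Big[b\,\nabla C^T\hat G^{-1}\nabla C+b'(1+\gamma)\,v^T\hat Gv\Big].$$

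By Robbins and Siegmund (1971), almost surely $\mathcal L_t$ converges and the subtracted terms are summable. So $\nabla C$ and $v$ tend to zero along a subsequence.

The cost is coercive, because $-\log\phi(V)$ grows linearly as $V\to-\infty$ and the input has full support. Its only critical point is $w^*$, since for $w\ne w^*$ and $V^*=w^{*T}x$,

$$(w-w^*)^T\nabla C=\mathbb E\Big[(V-V^*)\big(\phi(V)-\phi(V^*)\big)\frac{\phi'(V)}{\phi(V)}\Big]>0.$$

Hence $\mathcal L_t\to0$ and $w_t\to w^*$. ∎

*Proof of the Corollary.* The upper bound is Theorem 2(b). For the lower bound take $a<1-\kappa^{-1/2}$. Multiplied by a fixed constant slightly below one, the covariance in (3) is admissible for large $n$. This only rescales the weights, so Theorem 1 applies. Let $a\uparrow1-\kappa^{-1/2}$. ∎

### 4.6 Learners with few read-outs

*Proof of Theorem 3.* We may assume that the learner is deterministic. Fix a small $\epsilon>0$. Let window $k$ have length $\Delta_k$ and weights $w_k$. Its read-out is $\bar g_k=A^Tr_k$, where $r_k=\sum e_ts_t$ is summed over the window.

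*The unexplored direction.* Reveal $w_1,\bar g_1,w_2,\bar g_2,\dots$ one at a time, skipping steps that do not enlarge their span $\mathcal S$. Let $\mathcal R$ be the span of the corresponding $r_k$. Write the component of $w^*$ orthogonal to $\mathcal S$ as $R_0\sqrt\delta\,u$ with $|u|=1$, and put $\chi=|Au|^2$. Since $A^T\mathcal R\subseteq\mathcal S$, we have $Au\perp\mathcal R$.

Modulo $\mathcal S$, a newly added vector equals $q_uu+q_\perp v$, where $v$ is a unit vector orthogonal to $\mathcal S$ and $w^*$. With $\tan\varphi=q_u/q_\perp$, the step gives

$$\delta_+=\delta\cos^2\varphi,\qquad u_+=u\cos\varphi-v\sin\varphi.$$

In a read-out step we may take the added vector to be $A^T\hat r$. Here $\hat r=r_k^\perp/|r_k^\perp|$, and $r_k^\perp$ is the component of $r_k$ orthogonal to $\mathcal R$.

*Distribution of the steps.* Given the vectors revealed so far, the law of $(A,w^*)$ is invariant under $(A,w^*)\mapsto(AO^T,Ow^*)$ for orthogonal $O$ fixing $\mathcal S$ pointwise. This holds initially, and it persists because each new read-out is equivariant under these maps. So $u$ is conditionally uniform on the unit sphere of $\mathcal S^\perp$. In each step that adds a weight vector, it follows that $\mathbb E\tan^2\varphi=O(1/n)$.

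We also use Gaussian conditioning (Bolthausen, 2014; Braverman et al., 2020). Condition on $w^*$, the past $(s_t,y_t)$, the action of $A$ on $\operatorname{span}(\mathcal S,w^*)$, and the action of $A^T$ on $\mathcal R$. The complementary block of $A$ then still has independent $\mathcal N(0,1/m)$ entries. Indeed, each revelation exposes one row or column of that block, in a direction determined by what is already known. Consequently:

- in a read-out step, $mq_\perp^2$ is chi-squared with $n-o(n)$ degrees of freedom;
- in every step, the component $\psi$ of $Av$ orthogonal to the updated space $\mathcal R_+$ is a fresh $\mathcal N(0,I/m)$ vector on $\mathcal R_+^\perp$.

In addition, given the errors $e_t$, the component of $r_k$ orthogonal to $\mathcal R$, $Aw_k$ and $Aw^*$ is isotropic Gaussian with variance $\sum e_t^2$ per coordinate.

By chi-squared tail bounds and a union bound, there is an event $\mathcal E$ of probability $1-o(1)$ on which the singular values of $A$ lie in $[(1-a)/2,3]$ and, in all relevant steps,

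$$|\psi|^2\le1+\epsilon,\qquad q_\perp^2\ge\alpha-\epsilon,\qquad |r_k^\perp|^2q_\perp^2\ge(1-\epsilon)\,n\sum e_t^2.\tag{14}$$

*Variance of the unexplored direction.* Let $\Pi$ project onto $\mathcal R_+^\perp$. Then $Au_+=\Pi Au\cos\varphi-\psi\sin\varphi$. In a read-out step, $q_u=\hat r^TAu$, so $|\Pi Au|^2=\chi-q_u^2$. Since $q_u\cos\varphi=q_\perp\sin\varphi$,

$$\chi_+=\chi\cos^2\varphi+(|\psi|^2-q_\perp^2)\sin^2\varphi-2\sin\varphi\cos\varphi\;\psi^T\Pi Au.$$

In a weight step, the same identity holds without the term $q_\perp^2$.

The last term is at most $\epsilon\sin^2\varphi+\chi\xi^2/(\epsilon m)$, where $\xi$ is standard normal. By Markov's inequality and $N=o(n)$, we may include in $\mathcal E$ that two sums are $o(1)$: that of $\xi^2/m$ over all steps, and that of $\tan^2\varphi$ over weight steps. Initially $\chi\le9$ and $\delta=1$. Induction then gives, on $\mathcal E$ and uniformly over the steps,

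$$\chi\le1-\alpha+3\epsilon+9\delta+o(1).\tag{15}$$

*Progress per unit cost.* Put

$$X_k=\frac{(\sum e_t\zeta_t)^2}{\sum e_t^2},\qquad \zeta_t=\frac{s_t^TAu}{|Au|},$$

with $0/0=0$. Since $q_u=r_k^TAu/|r_k^\perp|$, (14) shows that in a read-out step

$$\frac\delta{\delta_+}=1+\tan^2\varphi\le1+\frac{\chi X_k}{(1-\epsilon)n}.$$

Once $\delta\le\epsilon$, (15) gives $\chi\le\chi_*:=1-\alpha+13\epsilon$. In the step where $\delta$ first falls to $\epsilon$ or below, replacing $\chi\le9$ by $\chi_*$ costs at most $\log(9/\chi_*)$ in the logarithm. The earlier steps contribute at most $\log(1/\epsilon)$. Hence, on $\mathcal E$,

$$\log\frac1{\delta_{\rm end}}\le O_\epsilon(1)+\frac{\chi_*}{(1-\epsilon)n}\sum_kX_k.\tag{16}$$

Now condition on everything known before window $k$. Suppose that $|Aw_k|,|Aw^*|\le3R_1$, which is determined by that information and holds on $\mathcal E$. As a function of $Aw$, the cost has Hessian

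$$\mathbb E\big[\big(\phi''(V)-\phi(V^*)(\log\phi)''(V)\big)ss^T\big].$$

On the ball of radius $3R_1$ this equals $h(0)I+O(R_1)$ in operator norm. Therefore

$$(\mathbb E\,e_t\zeta_t)^2\le(2+o(1))\,h(0)\,C(w_k),\qquad \mathbb E\,e_t^2=h(0)+o(1).$$

Independence of the bins gives $\mathbb E(\sum e_t\zeta_t)^2\le\Delta_k^2(\mathbb E\,e_t\zeta_t)^2+O(\Delta_k)$.

The variables $e_t^2$ are nonnegative and have bounded second moments. So the event $\sum e_t^2<(1-\epsilon)h(0)\Delta_k$ has probability exponentially small in $\Delta_k$. On that event we use $X_k\le\sum\zeta_t^2$, which contributes $O_\epsilon(1)$ by Cauchy–Schwarz. Thus

$$\mathbb E[X_k\mid\text{past}]\le\frac{2+o(1)}{1-\epsilon}\,\Delta_kC(w_k)+O_\epsilon(1).\tag{17}$$

*Conclusion.* Let $\mathcal C=\sum_k\Delta_kC(w_k)$. It suffices to consider subsequences along which $\mathbb E\,\mathcal C=O(n\ell)$. Then $\mathcal C\le n\ell^2$ with probability $1-o(1)$.

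Every $w_k$ lies in the final span $\mathcal S$. So on $\mathcal E$,

$$\mathcal C\ge\mathrm{const}\cdot t_{\max}R_0^2\,\delta_{\rm end}=\mathrm{const}\cdot ne^\ell\,\delta_{\rm end}.$$

Hence $\log(1/\delta_{\rm end})\ge(1-o(1))\ell$ with probability $1-o(1)$. Take expectations in (16) on this event, and use (17) and $N=o(n)$:

$$(1-o(1))\,\ell\le\frac{(2+o(1))\,\chi_*}{(1-\epsilon)^2\,n}\;\mathbb E\,\mathcal C.$$

Letting $\epsilon\to0$ proves the theorem. ∎
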